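# Stratified targeted learning for heterogeneous causal mediation with unbounded density ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal learners of the conditional natural indirect effect weight outcome residuals by a mediator density ratio. Targeting has been proposed for settings where this ratio is unstable, but the supporting theory assumes that it is bounded. We show that a suitable form of targeting changes the rate of convergence. Our learner fits one fluctuation parameter for each binary order of magnitude of the weights. It solves the untruncated influence function equation, and its targeting step has no tuning parameter. For bounded outcomes, independently trained nuisance estimates, and fitted propensity scores bounded away from one, we prove a finite-sample error bound that requires no bound or moment condition on the ratio. With the best smoother, the bound is pointwise minimax over every bounded symmetric convex class. This holds for continuous mediators under a nondegeneracy condition, when the error allowed in the outcome regression is at least that allowed in the treatment and mediator models. In a Hölder model with an unrestricted outcome regression, the learner also attains the minimax integrated risk. In that model, a polynomially tailed ratio can make every linear smoother of pseudo-outcomes slower by a power of the sample size, whatever its fixed truncation rule. Histogram targeting on covariates alone can be slower by a power even for Gaussian mediators.

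*Keywords:* Causal mediation, conditional natural indirect effect, minimax rate, orthogonal learning, targeted learning, weak overlap

## 1 Introduction

### 1.1 Background and related literature

There are two standard ways to remove the first-order bias of a machine learning estimate of a causal effect. One adds an influence function correction. For conditional effects, this gives the orthogonal learners (Kennedy, 2023; Foster and Syrgkanis, 2023). The other updates the fitted regression until the correction vanishes, which is targeted learning (van der Laan and Rubin, 2006; Zheng and van der Laan, 2012). The two agree to first order under the usual conditions. Whether targeting is better when inverse weights are extreme has long been debated, mainly through simulations and boundedness arguments (Kang and Schafer, 2007; Robins et al., 2007; Porter et al., 2011).

The question is pressing in mediation analysis. The influence function contains the ratio of the mediator densities in the two arms (Tchetgen Tchetgen and Shpitser, 2012). Randomization does not control this ratio, and it is unbounded whenever treatment shifts a Gaussian mediator. Tong et al. (2026) constructed orthogonal learners for the conditional natural indirect effect (CNIE). Building on van der Laan et al. (2024) and Vansteelandt and Morzywołek (2025), they added a targeting step to stabilize the ratio. They proved that the targeted and orthogonal losses are asymptotically equivalent when the mediator densities are bounded above and below. This leaves open what targeting achieves in the regime for which it was introduced.

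A common remedy for extreme weights is truncation. Ma et al. (2022) proved that a tuned truncation estimator is minimax for off-policy evaluation with finitely many actions and known weights. Dorn (2025) justified truncated doubly robust inference on average effects with estimated nuisance functions, and Ju et al. (2019) selected the truncation level from data. Other remedies group or recalibrate the weights. These include subclassification (Rosenbaum and Rubin, 1984), its use for residual correction (Kang and Schafer, 2007), and isotonic calibration (van der Laan et al., 2025). Our construction combines the classical idea of subclassification with weighted targeting.

We assess optimality in the structure-agnostic framework of Balakrishnan et al. (2023), in which only the errors of the nuisance estimates are constrained. Jin and Syrgkanis (2025) showed that, under overlap, first-order debiasing is optimal in this framework for many scalar parameters. Minimax theory with smooth nuisance functions (Kennedy et al., 2024; Liu and Neykov, 2026) addresses a different model.

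### 1.2 Our contributions

We let the fluctuation depend on the binary order of magnitude of the weight, and we prove three results. All are conditional on the covariates and on an independent training sample. All assume a bounded outcome and fitted propensity scores bounded away from one.

First, for every linear smoother, the targeted learner obeys the error bound of an orthogonal learner whose truncation level is chosen by an oracle (Theorem 1). The oracle knows the local nuisance errors and the confidence level, while the learner uses neither. The bound loses no logarithmic factor. It needs no entropy condition, although the targeting step is not cross-fitted.

Second, with the best smoother, this bound is the pointwise minimax error up to a constant (Theorem 2). The result covers every design, every pattern of mediator overlap, and every bounded symmetric convex class. It requires a continuous mediator, a nondegenerate law well inside the model, and an outcome error budget at least as large as the budget for the treatment and mediator models.

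Third, targeting can be strictly faster than linear orthogonal learning (Theorem 3). In a Hölder model with an unrestricted outcome regression, our learner attains the minimax integrated risk without knowing the nuisance error. For example, take a Lipschitz CNIE of three covariates, a ratio with tail index three, and a mediator model with Hellinger error $n^{-1/5}$. The worst-case root mean integrated squared errors are as follows.

| Learner | Order of the error |
|---|---|
| Stratified targeted learner (minimax) | $n^{-1/5}$ |
| Any linear smoother of pseudo-outcomes, with any fixed truncation | at least $n^{-2/15}$ |
| Histogram learner targeted on covariates alone | at least $n^{-1/10}$ |

The gap arises because the target is a function. The right truncation level at a covariate profile depends on how accurate the mediator model is near that profile, and a global error guarantee does not reveal this. We are not aware of an earlier rate separation of this kind between targeted and orthogonal learners. The separation does not extend to nonlinear second stages or to data-driven truncation.

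Section 2 gives the setting, Section 3 defines the learner, and Section 4 states the theory. Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Notation, assumptions, and identification

We condition on distinct covariate values $x_1,\ldots,x_n$ and on the training sample. The observations $O_i=(A_i,M_i,Y_i)$ are then independent, with laws $Q_i$. Here $A_i$ is a binary treatment, $M_i$ is a mediator, and $Y_i$ is an outcome.

For unit $i$, let $\pi_i$ be the propensity score, let $f_{0i}$ and $f_{1i}$ be the mediator densities in the two arms, and let $\mu_i(m)=\mathbb E(Y_i\mid A_i=1,M_i=m)$. Integrals are over $m$, with respect to a fixed dominating measure. Under sequential ignorability (Imai et al., 2010), the CNIE is identified as
$$
g(x_i)=\eta_{11,i}-\eta_{10,i},\qquad \eta_{11,i}=\int\mu_if_{1i},\qquad \eta_{10,i}=\int\mu_if_{0i}.
$$
Our results concern this functional. Hats denote fitted quantities. The fits $\widehat\eta_{11,i}$ and $\widehat\eta_{10,i}$ are computed from $\widehat\mu_i$, $\widehat f_{1i}$ and $\widehat f_{0i}$, and $\widehat r_i=\widehat f_{0i}/\widehat f_{1i}$.

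**Assumption 1.** For every $i$, $Y_i\in[0,1]$, $0<\pi_i<1$, and $f_{0i}$ vanishes wherever $f_{1i}$ does. The fits satisfy $0\le\widehat\mu_i\le1$, $\widehat f_{1i}>0$, and $0<\widehat\pi_i\le1-c_0$ for a constant $c_0\in(0,1/2]$.

The true and fitted density ratios may be unbounded, and propensity scores may be arbitrarily close to zero.

### 2.1 Some technical notation

Put $q_{1i}=\pi_if_{1i}$ and $q_{0i}=(1-\pi_i)f_{0i}$. The nuisance errors at unit $i$ are
$$
H_i^2=\int\big(q_{0i}^{1/2}-\widehat q_{0i}^{\,1/2}\big)^2+\int\big(q_{1i}^{1/2}-\widehat q_{1i}^{\,1/2}\big)^2,\qquad U_i^2=\int(\mu_i-\widehat\mu_i)^2q_{1i}.
$$
These are controlled by excess logarithmic loss and excess squared loss, respectively. Neither involves an inverse weight.

A *smoother* at a profile $x$ is a vector $w=w(x)\in\mathbb R^n$ that depends only on the covariates and the training sample. Examples are the weights of a penalized sieve or local polynomial regression. The choice $w_i=1/n$ gives the sample average indirect effect. Write
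$$
\bar g=\sum_iw_ig(x_i),\qquad H^2=\sum_{i:w_i\ne0}H_i^2,\qquad U^2=\sum_{i:w_i\ne0}U_i^2 .
$$
On the pairs $(i,m)$ with $w_i\ne0$, define the total weight and its envelope,
$$
W_i(m)=\frac{|w_i|\widehat r_i(m)}{\widehat\pi_i},\qquad V_i(m)=\frac{|w_i|\{1+\widehat r_i(m)\}}{\widehat\pi_i}.
$$
For a function $F=F_i(m)$ of such pairs, let
$$
\widehat q(F)=\sum_i\int F_i\widehat q_{1i},\qquad \nu(F)=\sum_i|w_i|\int F_i\widehat f_{0i}=\widehat q(WF).
$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $c_0$, unless stated otherwise.

### 2.2 A benchmark: the truncated orthogonal learner

For $\lambda\in(0,\infty]$, let $\widehat g_\lambda=\widehat\theta_{11,\lambda}-\widehat\theta_{10,\lambda}$, where
$$
\begin{aligned}
\widehat\theta_{10,\lambda}&=\sum_iw_i\Big[\widehat\eta_{10,i}+\frac{A_i\widehat r_i}{\widehat\pi_i}\mathbb I(V_i<\lambda)(Y_i-\widehat\mu_i)+\frac{1-A_i}{1-\widehat\pi_i}(\widehat\mu_i-\widehat\eta_{10,i})\Big],\\
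\widehat\theta_{11,\lambda}&=\sum_iw_i\Big[\widehat\eta_{11,i}+\frac{A_i}{\widehat\pi_i}\mathbb I(2|w_i|/\widehat\pi_i<\lambda)(Y_i-\widehat\eta_{11,i})\Big].
\end{aligned}
$$
Functions of the mediator are evaluated at $M_i$. With sieve weights and $\lambda=\infty$, this is the triply robust learner of Tong et al. (2026).

## 3 Introducing a stratified targeted learner

Partition the pairs $(i,m)$ into the strata
$$
S_{j,\pm}=\{(i,m):\ \pm w_i>0,\ \ 2^{j-1}\le V_i(m)<2^j\},\qquad j\in\mathbb Z .
$$

**Algorithm 1 (Stratified targeted learning at a profile $x$).**

1. For each stratum $S$, compute the weighted mean residual among treated units, with $0/0=0$:
$$
\epsilon_S=\frac{\sum_{i:(i,M_i)\in S}A_iW_i(M_i)\{Y_i-\widehat\mu_i(M_i)\}}{\sum_{i:(i,M_i)\in S}A_iW_i(M_i)}.
$$
2. For $(i,m)\in S$, set $\mu_i^*(m)=\widehat\mu_i(m)+\epsilon_S$. With $\eta_i^*=\int\mu_i^*\widehat f_{0i}$, compute
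$$
\widehat\theta_{10}=\sum_iw_i\Big[\eta_i^*+\frac{1-A_i}{1-\widehat\pi_i}\{\mu_i^*(M_i)-\eta_i^*\}\Big].
$$
3. Repeat Steps 1 and 2 with the mediator replaced by a constant, so that $\widehat r_i=1$ and $\widehat\mu_i=\widehat\eta_{11,i}$. Call the result $\widehat\theta_{11}$.
4. Return $\widehat g(x)=\widehat\theta_{11}-\widehat\theta_{10}$.

After the update, the weighted treated residuals sum to zero in every stratum. Hence $\widehat g(x)$ equals the *untruncated* orthogonal learner evaluated at the updated regressions. Stratification limits the reach of an extreme weight, because an observation can move the regression only on its own stratum, and by at most one.

**Remark 1.** For a histogram sieve, Step 1 is the weighted least squares step of Tong et al. (2026), with the cell indicators replaced by their interactions with the stratum indicators. One fit then serves all profiles. For a general smoother, the update is computed separately at each profile.

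## 4 Finite-sample theory and minimax optimality

### 4.1 An oracle inequality

Overlap enters our bounds through one function,
$$
\Omega_w(a,b)=\sup\{\nu(uv):\ 0\le u,v\le1,\ \ \widehat q(u^2)\le a,\ \ \widehat q(v^2)\le b\}.
$$
It is the largest weighted product of two bounded errors with squared sizes $a$ and $b$. It is finite and nondecreasing, and $\Omega_w(ca,cb)\le c\,\Omega_w(a,b)$ for $c\ge1$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix a smoother $w$ and $z\ge1$, and put $a=H^2+z$ and $b=a+U^2$.*

*(a) Let $\lambda$ be any integer power of two with $\lambda a>2\Omega_w(a,b)$. Then $|\mathbb E\widehat g_\lambda-\bar g|\lesssim\lambda a$. Moreover, $|\widehat g(x)-\widehat g_\lambda|\lesssim\lambda a$ with probability at least $1-e^{-z}$.*

*(b) With probability at least $1-e^{-z}$,*
$$
|\widehat g(x)-\bar g|\lesssim\Omega_w(z,\infty)+\Omega_w(H^2,H^2+U^2).
$$

The first term in (b) is sampling error and the second is nuisance error. One estimator satisfies the bound for every $z$ and every true law.

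**Example 1 (Moment conditions).** Suppose $w$ is supported on $k$ units, $|w_i|\lesssim1/k$, and $\widehat\pi_i\ge c_0$. Suppose also that the average of $\int\widehat r_i^{\,\alpha}\widehat f_{1i}$ over these units is bounded. Put $\delta_1^2=H^2/k$ and $\delta_2^2=U^2/k$. By Hölder's inequality, the bound in (b) is at most of order
$$
\sqrt{z/k}+\delta_1(\delta_1+\delta_2)^{1-2/\alpha}\quad(\alpha\ge2),\qquad\qquad (z/k+\delta_1^2)^{1-1/\alpha}\quad(1<\alpha<2).
$$
In particular, take $z=2\log n$. A second moment then suffices for a sampling error of order $\sqrt{\log n/k}$ simultaneously at $n$ such profiles.

**Example 2 (Bounded ratios).** Suppose in addition that $\widehat r_i$ is uniformly bounded. Then $\Omega_w(a,b)\lesssim\sqrt{ab}/k$, and (a) applies with a $\lambda\asymp\sqrt{b/a}/k$ that truncates nothing. If $k\to\infty$, $\delta_2\to0$ and $\delta_1(\delta_1+\delta_2)=o(k^{-1/2})$, it follows that $\widehat g(x)-\widehat g_\infty=o_{\mathbb P}(k^{-1/2})$. Stratification therefore has no first-order cost in this regular case.

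### 4.2 Pointwise minimax optimality

Let $\mathcal G$ be a uniformly bounded convex class of functions with $\mathcal G=-\mathcal G$. The model $\mathcal P(\mathcal G,a,b)$ consists of all $g\in\mathcal G$ and laws $(Q_i)$ satisfying Assumption 1 such that $Q_i$ has CNIE $g(x_i)$ and
$$
\sum_{i=1}^nH_i^2\le a,\qquad \sum_{i=1}^nU_i^2\le b .
$$
The nuisance functions are otherwise unrestricted. Define
$$
\mathcal E(x)=\min_{w\in\mathbb R^n}\Big\{\sup_{h\in\mathcal G}\Big|h(x)-\sum_iw_ih(x_i)\Big|+\Omega_w(z,\infty)+\Omega_w(a,b)\Big\}.
$$
Call a law *nondegenerate* if, for every $i$, the mediator has Lebesgue densities on an interval, $Y_i$ is binary, $c_0\le\mu_i\le1-c_0$, and $\int|f_{1i}-f_{0i}|\ge c_0$.

**Theorem 2.** *Suppose Assumption 1 holds, $0\le a\le b$, and $1\le z\le b$. There are constants $c,C>0$, depending only on $c_0$, with the following properties.*

*(a) With the minimizing smoother, $\Pr\{|\widehat g(x)-g(x)|>C\mathcal E(x)\}\le e^{-3z}$ throughout $\mathcal P(\mathcal G,a,b)$.*

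*(b) If $\mathcal P(\mathcal G/2,a/4,b/4)$ contains a nondegenerate law, then every estimator $\widetilde g$ satisfies*
$$
\sup_{\mathcal P(\mathcal G,a,b)}\Pr\{|\widetilde g(x)-g(x)|\ge c\,\mathcal E(x)\}\ge e^{-z}/4 .
$$

Since $e^{-3z}<e^{-z}/4$, the two parts match. The minimizing smoother depends on the class, the budgets, and $z$. Given the smoother, the targeting step depends on none of them.

### 4.3 Integrated risk and a separation

We now compare learners in a model where only the treatment and mediator fits are assumed to be accurate.

**Assumption 2.** The covariates form a regular grid in $[0,1]^p$. The fits are $\widehat\pi_i=\widehat\mu_i=1/2$, $\widehat f_{0i}=\widehat f_0$, and $\widehat f_{1i}=\widehat f_1$. The last two are Lebesgue densities on an interval, with $\int|\widehat f_1-\widehat f_0|\ge c_0$.

Let $\mathcal H_s$ be the unit Hölder ball of order $s>0$, let $0\le\delta\le1$, and let $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. Define
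$$
R(\widetilde g)=\sup_{\mathcal P(\mathcal H_s,\,n\delta^2,\,\infty)}\big(\mathbb E\|\widetilde g-g\|_n^2\big)^{1/2}.
$$
We use two summaries of the fitted overlap, where the suprema are over $0\le u\le1$:
$$
\omega(t)=\sup\Big\{\int u\widehat f_0:\int u^2\widehat f_1\le t\Big\},\qquad \beta(t)=\sup\Big\{\int u\widehat f_0:\int u\widehat f_1\le t\Big\}.
$$

Call a learner *linear* if it has the form $\widetilde g(x)=\sum_i\varphi_i(M_i,Y_i;x)$. The functions $\varphi_i$ may depend on all covariates and treatments, on the fits, and on $(s,\delta)$. This class contains the untargeted weighted orthogonal learners of Tong et al. (2026) with any fixed sieve and penalty. It also contains their versions with any prespecified truncation of the weights.

Finally, partition the units into cells of $k$ units each. Use the cell indicators, without a penalty, in both the targeting step and the second stage of the targeted triply robust learner of Tong et al. (2026). With $\widehat\eta_{11,i}=1/2$, its value on a cell $B$ is
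$$
\widehat g^{\rm TTR}_k=\sum_{i\in B}A_i\Big\{\frac2k-\frac{\widehat r(M_i)}{\sum_{l\in B}A_l\widehat r(M_l)}\Big\}\Big(Y_i-\frac12\Big).
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n\ge n_0(s,p)$. Constants below depend only on $(c_0,s,p)$.*

*(a) The minimax risk is*
$$
\inf_{\widetilde g}R(\widetilde g)\asymp\omega(\delta^2)+\min_{1\le k\le n}\{(k/n)^{s/p}+\omega(1/k)\}.
$$
*Algorithm 1 attains this rate with a piecewise polynomial smoother that does not depend on $\delta$.*

*(b) If $\delta>0$, every linear learner satisfies*
$$
R(\widetilde g)\gtrsim\max_{1\le K\le\min(n,\delta^{-2})}\min\{\beta(\delta^2\sqrt K),\,K^{-s/p}\}.
$$

*(c) If $\widehat r$ is essentially unbounded and $k\ge8$, then*
$$
R(\widehat g^{\rm TTR}_k)^2\gtrsim\min(1,k\delta^2)+\omega(1/k)^2+k\int_{\widehat r>2k}\widehat f_1 .
$$
*In particular, $R(\widehat g^{\rm TTR}_k)\gtrsim\sqrt\delta$ for every such $k$.*

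**Example 3 (Polynomial tails).** On $(0,1)$, let $\widehat f_1=1$ and $\widehat f_0(m)=\kappa m^{\kappa-1}$, where $\kappa\in(0,1)$ is fixed and $\kappa\ne1/2$. The ratio has tail index $1/(1-\kappa)$. With $\bar\kappa=\min(\kappa,1/2)$, we have $\beta(t)=t^\kappa$ and $\omega(t)\asymp t^{\bar\kappa}$ for $t\le1$. For $\delta^2\ge1/n$, Theorem 3 gives
$$
R(\widehat g)\asymp n^{-\bar\kappa s/(s+\bar\kappa p)}+\delta^{2\bar\kappa},\qquad \inf_{\rm linear}R(\widetilde g)\gtrsim\min\{\delta^\kappa,\ \delta^{4\kappa s/(2s+\kappa p)}\}.
$$
Suppose $\delta$ is a negative power of $n$ and the term $\delta^{2\bar\kappa}$ dominates. If $\kappa<1/2$, the gap is polynomial for every $s$ and $p$. If also $s\le\kappa p/2$, no linear learner improves on the square root of the minimax rate. If $\kappa>1/2$, the gap is polynomial whenever $2s(2\kappa-1)<\kappa p$. The table in Section 1.2 is the case $\kappa=2/3$, $s=1$, $p=3$.

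Targeting on covariates alone also loses when the weights are exact. For $\delta=0$ and $\kappa<1/2$, its mean squared error is at least of order $k^{-\kappa/(1-\kappa)}$. With the same cells, Algorithm 1 estimates the cell means with mean squared error of order at most $k^{-2\kappa}$.

**Example 4 (Gaussian mediators).** Let $\widehat f_0$ and $\widehat f_1$ be fixed normal densities with equal variances and different means. Then $\omega(t)\asymp\sqrt t$, and the minimax rate is $n^{-s/(2s+p)}+\delta$. The ratio has moments of all orders, yet $R(\widehat g_k^{\rm TTR})\gtrsim\sqrt\delta$.

## 5 Concluding remarks

Targeting can improve the rate of convergence when the mediator density ratio is unbounded, but the choice of fluctuation matters. In the settings of Theorems 2 and 3, one parameter per order of magnitude of the weights gives optimal rates. One parameter per covariate cell can fail to do so.

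Several questions remain. Theorem 3(b) does not cover nonlinear second stages, including a final projection onto $[-1,1]$, or tuning based on the observed mediators and outcomes. Theorem 3(c) concerns histogram sieves only. The lower bounds need a continuous mediator. Theorem 2 does not treat $b<a$, and Theorem 3 does not exploit an accurate outcome regression. Our constants are not optimized, and we have not studied numerical performance. An extension to longitudinal treatments, where weights multiply over time, would be of particular interest.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

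Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.* 25.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Ju, C., Schwab, J. and van der Laan, M. J. (2019). On adaptive propensity score truncation in causal inference. *Stat. Methods Med. Res.* 28.

Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. *Statist. Sci.* 22.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

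Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68.

Porter, K. E., Gruber, S., van der Laan, M. J. and Sekhon, J. S. (2011). The relative performance of targeted maximum likelihood estimators. *Int. J. Biostat.* 7.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* 22.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. *J. Amer. Statist. Assoc.* 79.

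Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.

Tong, J., Zhao, Y., Mukherjee, B. and Li, F. (2026). Nonparametric heterogeneous causal mediation with orthogonal machine learning. arXiv:2609.08097.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning. arXiv:2402.01972.

van der Laan, L., Lin, Z., Carone, M. and Luedtke, A. (2025). Stabilized inverse probability weighting via isotonic calibration. *Conference on Causal Learning and Reasoning*.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *Int. J. Biostat.* 2.

Vansteelandt, S. and Morzywołek, P. (2025). Orthogonal prediction of counterfactual outcomes. *J. Causal Inference* 13.

Zheng, W. and van der Laan, M. J. (2012). Targeted maximum likelihood estimation of natural direct effects. *Int. J. Biostat.* 8.

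# Supplementary Material

## S1 Summary

Section S2 gives three lemmas, and Section S3 proves the theorems. We use four standard results. The last two can be found in Tsybakov (2009, Chapter 2).

- *Bernstein's inequality.* For independent $Z_i$ with $|Z_i|\le L$, we have $|\sum(Z_i-\mathbb EZ_i)|\le(2y\sum\mathbb EZ_i^2)^{1/2}+2Ly$ with probability at least $1-2e^{-y}$.
- *A consequence of Lyapunov's convexity theorem.* Given finitely many Lebesgue integrable functions, some measurable $\xi$ with values $\pm1$ is orthogonal to all of them.
- *The Bretagnolle–Huber inequality.* For every event $E$, $P(E)+Q(E^c)\ge\frac12\exp\{-{\rm KL}(Q,P)\}$.
- *Assouad's lemma.* Suppose laws are indexed by $\{\pm1\}^K$, and neighboring laws have divergence bounded by a constant. Then every estimator of the index has worst-case expected Hamming error at least a constant multiple of $K$.

## S2 Some useful lemmas

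Let $\widetilde P_i$ be the law under which $(A_i,M_i)$ has its fitted distribution and $Y_i$ has a fixed version of its true conditional distribution. In Lemmas S1 and S2, sums run over units with $w_i\ne0$.

**Lemma S1.** *Let $|F_i(O_i)|\le L$ and $\sigma^2=\sum_i\widetilde P_iF_i^2$. Then*
$$
\Big|\sum_i(Q_i-\widetilde P_i)F_i\Big|\le2H\sigma+LH^2,\qquad \sum_iQ_iF_i^2\le2\sigma^2+2L^2H^2 .
$$
*Moreover, with probability at least $1-2e^{-y}$,*
$$
\Big|\sum_i\{F_i(O_i)-\widetilde P_iF_i\}\Big|\lesssim\sigma\sqrt{H^2+y}+L(H^2+y).
$$

*Proof.* For nonnegative numbers $q,\widehat q$ and $d=q^{1/2}-\widehat q^{\,1/2}$,
$$
|q-\widehat q|\le2|d|\widehat q^{\,1/2}+d^2,\qquad q\le2\widehat q+2d^2,\qquad \widehat q\le2q+2d^2. \tag{S1}
$$
The first two claims follow from (S1) and the Cauchy–Schwarz inequality. Bernstein's inequality then gives the third. ∎

**Lemma S2.** *Let $0<a\le b$, $\lambda a>2\Omega_w(a,b)$, and $\mathcal L=\{V<\lambda\}$. Then:*

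*(i) $\nu(\mathcal L^c)\le\lambda a$;*

*(ii) $\widehat q(V^2v^2\mathbb I_{\mathcal L})\le\lambda^2a$ whenever $0\le v\le1$ and $\widehat q(v^2)\le b$;*

*(iii) $\{z\,\widehat q(V^2\mathbb I_{\mathcal L})\}^{1/2}\le2\Omega_w(z,\infty)+\lambda z$ for all $z>0$.*

*Proof.* Let $(u,v)$ be feasible in the definition of $\Omega_w$. Replace $u_i$ and $v_i$ by their $L^2(\widehat f_{1i})$ norms, viewed as constant functions of $m$. The new pair is feasible, so the Cauchy–Schwarz inequality gives $\sum_i|w_i|\int u_iv_i\widehat f_{1i}\le\Omega_w(a,b)$. Hence
$$
\widehat q(Vuv)\le2\Omega_w(a,b)<\lambda a. \tag{S2}
$$

(i) If $\widehat q(\mathcal L^c)\ge a$, then $u=v=\{a/\widehat q(\mathcal L^c)\}^{1/2}\mathbb I_{\mathcal L^c}$ contradicts (S2). So $u=v=\mathbb I_{\mathcal L^c}$ is feasible, which gives the claim.

(ii) Call the left side $\sigma^2$. If $\sigma>\lambda\sqrt a$, then $u=\sqrt a\,Vv\mathbb I_{\mathcal L}/\sigma$ is feasible. It has $\widehat q(Vuv)=\sqrt a\,\sigma>\lambda a$, contradicting (S2).

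(iii) Put $\sigma^2=\widehat q(V^2\mathbb I_{\mathcal L})$. If $\sigma\le\lambda\sqrt z$, the claim is immediate. Otherwise, apply the first inequality in (S2) with budgets $(z,\infty)$, $u=\sqrt z\,V\mathbb I_{\mathcal L}/\sigma$ and $v=1$. ∎

The next lemma uses the sign mixtures of Robins et al. (2009), together with a balancing argument of the kind used by Jin and Syrgkanis (2025). We drop the unit index.

**Lemma S3.** *Let $P$ be a nondegenerate law for one unit. Let $\gamma=c_0/4$, and let $u,v$ be functions of $m$ with values in $[0,1]$.*

*(i) If $|t|\le\gamma^2\int uf_0$, the CNIE can be shifted by $t$ by replacing $\mu$ alone with some $\mu'$ satisfying $\int(\mu'-\mu)^2q_1\le\gamma^2\int u^2q_1$. For fixed $u$, any two laws in this family, which includes $P$, have Kullback–Leibler divergence at most $\int u^2q_1$.*

*(ii) If $|t|\le\gamma^2\int uvf_0$, there are two laws whose average is $P$ and whose CNIEs are both shifted by $t$. Each multiplies $f_1$ by a function with values in $[1/2,3/2]$, replaces $\mu$ by some $\mu'$, and changes nothing else. For each,*
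$$
\int\big\{(q_1')^{1/2}-q_1^{1/2}\big\}^2\le\gamma^2\int u^2q_1,\qquad\int(\mu'-\mu)^2q_1\le4\gamma^2\int v^2q_1 .
$$

*Proof.* (i) Put $\widetilde u=(u+\int uf_1)/2$, so that $\int\widetilde u^2f_1\le\int u^2f_1$. For $|\theta|\le\gamma$, let $\mu'=\mu+\theta\widetilde u\,{\rm sign}(f_1-f_0)$. The CNIE changes by $\theta\int\widetilde u|f_1-f_0|$, and
$$
\int\widetilde u|f_1-f_0|\ge\frac12\Big(\int uf_0-\int uf_1\Big)_++\frac{c_0}2\int uf_1\ge\frac{c_0}2\int uf_0 .
$$
Thus every stated shift is attained. Since $\mu'(1-\mu')\ge3c_0/8$, the chi-squared divergence between two such laws is at most $\{32\gamma^2/(3c_0)\}\int u^2q_1\le\int u^2q_1$. This bounds the Kullback–Leibler divergence.

(ii) Choose $\xi$ with values $\pm1$ orthogonal to $uf_1$, $u\mu f_1$, $vf_1$ and $vf_0/(1-\gamma^2u^2)$. For $|\theta|\le\gamma$, define
$$
f_1'=f_1(1+\gamma u\xi),\qquad\mu'=\mu-\frac{\theta v\xi}{1+\gamma u\xi}.
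$$
Define the second law by replacing $\xi$ with $-\xi$. Then $f_1'$ is a density, $|\mu'-\mu|\le2\gamma v$, and
$$
f_1'\mu'=f_1\mu+\xi f_1(\gamma u\mu-\theta v).
$$
Because $Y$ is binary, the two laws average to $P$. By orthogonality, $\eta_{11}$ is unchanged. Under either law, $\eta_{10}$ changes by $\theta\gamma\int uvf_0/(1-\gamma^2u^2)$. Varying $\theta$ gives every stated shift. The Hellinger bound follows from $|\sqrt{1+y}-1|\le|y|$. ∎

## S3 Proofs of the main results

### S3.1 Proof of Theorem 1

**Step 0: Reductions.** The case $w=0$ is trivial. Every estimator splits into a sum over positive weights and a sum over negative weights. The bounds of Lemma S2 remain true on either set, so we may assume $w_i>0$. Steps 1–5 treat $\widehat\theta_{10}$.

Let $e=\mu-\widehat\mu$. By (S1), $\widehat q(e^2)\le2U^2+2H^2\lesssim b$. Lemma S2, applied to a constant multiple of $|e|$, gives
$$
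\nu(Ve^2\mathbb I_{\mathcal L})\le\widehat q(V^2e^2\mathbb I_{\mathcal L})\lesssim\lambda^2a,\qquad\sum_{i:w_i\ge\lambda}w_i\le\nu(\mathcal L^c)\le\lambda a. \tag{S3}
$$
The second chain uses $V_i\ge w_i$.

For a bounded function $F$ of $(i,m)$, write $\bar F_i=\int F_i\widehat f_{0i}$ and
$$
\Psi[F]=\sum_iw_i\Big[\bar F_i-\frac{A_i\widehat r_i}{\widehat\pi_i}F_i+\frac{1-A_i}{1-\widehat\pi_i}(F_i-\bar F_i)\Big].
$$
For nonrandom $F$, each summand has $\widetilde P_i$-mean zero. Suppose also that $|F|\le1$ and that $F$ vanishes outside $\{V<L\}$. Then only units with $w_i<L$ contribute, and each summand is bounded by a constant times $L$. Since $w_i\le V_i$ and $W_i\le V_i$, the second moments under $\widetilde P_i$ sum to at most a constant times $\nu(VF^2)$. By Lemma S1, with probability at least $1-2e^{-y}$,
$$
|\Psi[F]|\lesssim\{\nu(VF^2)(H^2+y)\}^{1/2}+L(H^2+y). \tag{S4}
$$

**Step 1: Decomposition.** Let $\epsilon=\mu^*-\widehat\mu$, so that $|\epsilon|\le1$. Write $\lambda=2^J$ and $S_j=S_{j,+}$. The set $\mathcal L$ is the union of the strata $S_j$ with $j\le J$. The definition of $\epsilon$ therefore gives
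$$
\sum_iA_iW_i\mathbb I_{\mathcal L}(Y_i-\widehat\mu_i)=\sum_iA_iW_i\mathbb I_{\mathcal L}\,\epsilon .
$$
It follows that
$$
\widehat\theta_{10}-\widehat\theta_{10,\lambda}=\Psi[\epsilon\mathbb I_{\mathcal L}]+T,\qquad |T|\lesssim\nu(\mathcal L^c)+\sum_iw_i(1-A_i)\mathbb I_{\mathcal L^c}(i,M_i).
$$

**Step 2: Strata with large weights.** In the last sum, units with $w_i\ge\lambda$ contribute at most $\lambda a$, by (S3). The other summands lie in $[0,\lambda]$. Under $\widetilde P_i$, their means sum to at most $\lambda a$ and their second moments sum to at most $\lambda^2a$. Lemma S1 gives $|T|\lesssim\lambda a$ with probability at least $1-2e^{-z}$.

**Step 3: The remaining strata.** Put $\nu_j=\nu(S_j)$, $\epsilon_j=\epsilon_{S_j}$ and $e_j^\circ=\nu(e\mathbb I_{S_j})/\nu_j$. If $\nu_j=0$, then $\epsilon_j=0$ almost surely, and we set $e_j^\circ=0$. With $e^\circ=\sum_{j\le J}e_j^\circ\mathbb I_{S_j}$,
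$$
\Psi[\epsilon\mathbb I_{\mathcal L}]=\Psi[e^\circ]+\sum_{j\le J}(\epsilon_j-e_j^\circ)\Psi[\mathbb I_{S_j}]. \tag{S5}
$$
The envelope $V$ varies by at most a factor of two on each stratum. Jensen's inequality therefore gives $\nu\{V(e^\circ)^2\}\le2\nu(Ve^2\mathbb I_{\mathcal L})$. By (S3) and (S4), $|\Psi[e^\circ]|\lesssim\lambda a$ with probability at least $1-2e^{-z}$.

For $j\le J$ with $\nu_j>0$, define
$$
N_j=\sum_iA_iW_i\mathbb I_{S_j},\qquad a_j=a+J-j,\qquad d_j=(2^j\nu_ja_j)^{1/2}+2^ja_j .
$$
Consider the three quantities
$$
N_j-\nu_j,\qquad N_j(\epsilon_j-e_j^\circ)=\sum_iA_iW_i\mathbb I_{S_j}(Y_i-\widehat\mu_i-e_j^\circ),\qquad\Psi[\mathbb I_{S_j}].
$$
Each has mean zero under $\prod_i\widetilde P_i$, and Lemma S1 applies to each with $L\lesssim2^j$ and $\sigma^2\lesssim2^j\nu_j$. Take $y=z+J-j$. Outside an event of probability $\sum_{j\le J}6e^{-z-J+j}\le10e^{-z}$, all three are at most a constant times $d_j$ in absolute value, for every such $j$.

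On this event,
$$
\nu_j|\epsilon_j-e_j^\circ|\le N_j|\epsilon_j-e_j^\circ|+2|N_j-\nu_j|\lesssim d_j .
$$
Since also $|\epsilon_j-e_j^\circ|\le2$, we obtain
$$
|(\epsilon_j-e_j^\circ)\Psi[\mathbb I_{S_j}]|\lesssim\min(d_j,\,d_j^2/\nu_j)\lesssim2^ja_j .
$$
For the last inequality, use the first entry of the minimum when $\nu_j\le2^ja_j$, and the second otherwise. The bound does not depend on the mass of the stratum, and it sums geometrically:
$$
\sum_{j\le J}2^ja_j=2\lambda a+2\lambda\le4\lambda a .
$$
Together with (S5) and Step 2, this proves $|\widehat\theta_{10}-\widehat\theta_{10,\lambda}|\lesssim\lambda a$.

**Step 4: Bias of the truncated learner.** Direct calculation gives
$$
\mathbb E\widehat\theta_{10,\lambda}-\sum_iw_i\eta_{10,i}=\sum_i(Q_i-\widetilde P_i)(A_iW_ie_i\mathbb I_{\mathcal L})-\nu(e\mathbb I_{\mathcal L^c})+\sum_iw_iD_i,
$$
where
$$
D_i=\int e_i(\widehat f_{0i}-f_{0i})+\frac{\widehat\pi_i-\pi_i}{1-\widehat\pi_i}\int\widehat\mu_i(f_{0i}-\widehat f_{0i}).
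$$
The first two terms are of order at most $\lambda a$, by Lemma S1 and (S3).

Normalizing the vectors $q_{0i}^{1/2}$ and $\widehat q_{0i}^{\,1/2}$ in $L^2$, and likewise in the treated arm, gives
$$
\|f_{0i}^{1/2}-\widehat f_{0i}^{\,1/2}\|_2\le2H_i/\sqrt{c_0},\qquad\|f_{1i}^{1/2}-\widehat f_{1i}^{\,1/2}\|_2\le2H_i/\sqrt{\widehat\pi_i}. \tag{S6}
$$
Also $|\pi_i-\widehat\pi_i|\le2H_i$. Hence, by (S1), $|D_i|\lesssim H_i(\int e_i^2\widehat f_{0i})^{1/2}+H_i^2\lesssim1$. By (S3), units with $w_i\ge\lambda$ contribute at most a constant times $\lambda a$. The others contribute at most a constant times
$$
H\Big(\sum_{i:w_i<\lambda}w_i^2\int e_i^2\widehat f_{0i}\Big)^{1/2}+\lambda H^2\le H\{\nu(Ve^2\mathbb I_{\mathcal L})+\lambda\nu(\mathcal L^c)\}^{1/2}+\lambda H^2\lesssim\lambda a .
$$

**Step 5: Fluctuation of the truncated learner.** Units with $w_i\ge\lambda$ again contribute at most a constant times $\lambda a$. The other summands of $\widehat\theta_{10,\lambda}$ are bounded by a constant times $\lambda$. Since
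$$
\sum_{i:w_i<\lambda}w_i^2\le\widehat q(V^2\mathbb I_{\mathcal L})+\lambda\nu(\mathcal L^c),
$$
Lemma S1 shows that their true second moments sum to at most a constant times $\widehat q(V^2\mathbb I_{\mathcal L})+\lambda^2a$. Bernstein's inequality and Lemma S2(iii) give, with probability at least $1-2e^{-z}$,
$$
|\widehat\theta_{10,\lambda}-\mathbb E\widehat\theta_{10,\lambda}|\lesssim\Omega_w(z,\infty)+\lambda a .
$$

**Step 6: Conclusion.** The estimators $\widehat\theta_{11}$ and $\widehat\theta_{11,\lambda}$ are the estimators just analyzed, applied to a constant mediator. Discarding the mediator does not increase $H$. It does not increase $\Omega_w$ either, because the supremum is then over functions that are constant in $m$. By (S6), the new regression error satisfies
$$
\sum_i\widehat\pi_i(\eta_{11,i}-\widehat\eta_{11,i})^2\le2\widehat q(e^2)+2\sum_i\widehat\pi_i\Big(\int|f_{1i}-\widehat f_{1i}|\Big)^2\lesssim b .
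$$
Thus Steps 0–5 apply with the same $a$, $b$ and $\lambda$.

The total failure probability, over both signs and both components, is at most $64e^{-z}$. Replacing $z$ by $z+5$ in the deviation inequalities reduces it below $e^{-z}$ and changes only constants. This proves (a).

For (b), take the smallest admissible $\lambda$, for which $\lambda a\le4\Omega_w(a,b)$. If $H^2\le z$, then $\Omega_w(a,b)\le2\Omega_w(z,\infty)$. Otherwise, $\Omega_w(a,b)\le2\Omega_w(H^2,H^2+U^2)$. ∎

### S3.2 Proof of Theorem 2

The criterion defining $\mathcal E(x)$ is finite, convex and coercive in $w$, so its minimum is attained. Part (a) follows from Theorem 1(b) with $3z$ in place of $z$.

For (b), let $P=(P_i)$ be the nondegenerate law, with CNIE $g^\circ\in\mathcal G/2$. Unhatted quantities refer to $P$. Define $\Omega_w^\circ$ as $\Omega_w$, with $(q_{1i},f_{0i})$ in place of $(\widehat q_{1i},\widehat f_{0i})$.

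**Step 1: Passing from the fits to $P$.** Taking $u_i=v_i=H_i/\sqrt2$ shows that $\sum_i|w_i|H_i^2\le2\Omega_w^\circ(a,b)$. By (S1), for $0\le F\le1$,
$$
\nu(F)\le\frac2{c_0}\Big\{\sum_i|w_i|\int F_if_{0i}+2\Omega_w^\circ(a,b)\Big\}. \tag{S7}
$$
Again by (S1), a pair feasible for $\Omega_w(a,b)$ is feasible for $\Omega_w^\circ(3a,3b)$. Hence $\Omega_w(a,b)\lesssim\Omega_w^\circ(a,b)$.

Next, let $0\le u\le1$ with $\widehat q(u^2)\le z$, and let $E=\{q_1>4\widehat q_1\}$. Then $\widehat q(E)\le\sum_iH_i^2\le a$, so $\nu(u\mathbb I_E)\le\Omega_w(a,b)$. The function $u\mathbb I_{E^c}$ is feasible for $\Omega_w^\circ(4z,\infty)$. With (S7), this gives
$$
\Omega_w(z,\infty)+\Omega_w(a,b)\lesssim\Omega_w^\circ(z,\infty)+\Omega_w^\circ(a,b). \tag{S8}
$$

**Step 2: Duality.** We follow the modulus argument of Donoho (1994), used for treatment effects by Armstrong and Kolesár (2021). Let $\mathcal T(a,b)$ be the set of $t\in\mathbb R^n$ such that $|t_i|\le\int u_iv_if_{0i}$ for some $0\le u,v\le1$ with $\sum_i\int u_i^2q_{1i}\le a$ and $\sum_i\int v_i^2q_{1i}\le b$. This set is convex, because $uv$ is concave in $(u^2,v^2)$. Its support function is $w\mapsto\Omega_w^\circ(a,b)$.

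The set $\mathcal T=\mathcal T(z,\infty)+\mathcal T(a,b)$ contains a neighborhood of zero. Write $\mathbf h=(h(x_i))_{i\le n}$, and define
$$
\phi(y)=\sup\{h(x):\ h\in\mathcal G,\ \mathbf h-y\in\mathcal T\}.
$$
This function is concave and finite near zero, so it has a supergradient $w$ at zero. For all $h\in\mathcal G$ and $t\in\mathcal T$,
$$
h(x)-w^\top\mathbf h+w^\top t\le\phi(0).
$$
Taking suprema and using (S8) gives $\phi(0)\gtrsim\mathcal E(x)$. Thus some $h\in\mathcal G$ has $\mathbf h\in\mathcal T$ and $h(x)\gtrsim\mathcal E(x)$.

**Step 3: Alternatives.** There are functions $u^\circ,u,v$, with budgets $z,a,b$ respectively, such that
$$
|h(x_i)|\le2\max\Big(\int u_i^\circ f_{0i},\ \int u_iv_if_{0i}\Big).
$$
Shift the CNIE of unit $i$ by $\gamma^2h(x_i)/2$. Use Lemma S3(i) if the first entry of the maximum is larger. Otherwise, use one of the two laws of Lemma S3(ii), chosen by an independent fair coin.

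Every resulting law has CNIE $g^\circ+\gamma^2h/2\in\mathcal G$. By the triangle inequality, its total squared Hellinger error is at most $(\sqrt a/2+\gamma\sqrt a)^2\le a$. Its total squared outcome error is at most $3b/4+3\gamma^2(z+4b)\le b$, since $\gamma\le1/8$. All these laws therefore belong to the model.

Their mixture is a product law that differs from $P$ only at units perturbed by Lemma S3(i). Its divergence from $P$ is at most $z$. The two values of the target differ by $\gamma^2h(x)/2$, so the Bretagnolle–Huber inequality proves (b). ∎

### S3.3 Proof of Theorem 3

**Step 0: Partitions.** Divide $[0,1]^p$ into $K$ congruent cubes, each containing at least $\max(8,s+1)$ grid points in every direction. For $n\ge n_0$, every number in $[1,n]$ exceeds such a $K$ by at most a constant factor. Each cube contains a number of points of order $k=n/K$.

Let $\psi_j$ be the rescaling to cube $j$ of a fixed smooth bump with values in $[0,1]$. The bump is supported inside the cube and equals one on the concentric cube of half the side length. Then $\|\psi_j\|_n^2\asymp1/K$. For a small constant $c$, we have $\tau\sum_j\sigma_j\psi_j\in\mathcal H_s$ whenever $0\le\tau\le cK^{-s/p}$ and $\sigma_j\in\{-1,0,1\}$.

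Rescaling $u$ in the definitions gives
$$
\omega(t')^2\le(1+t'/t)\,\omega(t)^2,\qquad\beta(ct)\ge c\beta(t)\quad(0\le c\le1). \tag{S9}
$$
Constant factors in $K$ and $k$ are therefore harmless.

Let $P$ be the law with the fitted treatment and mediator distributions and an independent Bernoulli$(1/2)$ outcome. It is nondegenerate and has $g=0$.

**Step 1: Upper bound in (a).** On each cube, use the least squares weights for tensor polynomials of degree less than $\lceil s\rceil$ in each coordinate. On a regular grid, these weights satisfy $|w_i|\lesssim1/k$. They reproduce polynomials, so Taylor's theorem gives $|\bar g-g(x)|\lesssim K^{-s/p}$.

Averaging the functions $u_i$ over a cube shows that $\Omega_w(t,\infty)\lesssim\omega(t/k)$. Let $H_{(j)}^2$ be the sum of $H_i^2$ over cube $j$. By (S9), $\omega(z/k)\lesssim\sqrt z\,\omega(1/k)$ for $z\ge1$. Integrating the tail bound of Theorem 1(b) gives, for $x$ in cube $j$,
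$$
\mathbb E\{\widehat g(x)-g(x)\}^2\lesssim K^{-2s/p}+\omega(1/k)^2+\omega(H_{(j)}^2/k)^2 .
$$
The average of $H_{(j)}^2/k$ over cubes is at most $\delta^2$. By (S9), the last term averages to at most $2\omega(\delta^2)^2$, and it vanishes if $\delta=0$. Optimizing over $k$, which does not involve $\delta$, gives the upper bound.

**Step 2: Lower bound in (a).** Choose $u$ with $\int u^2\widehat f_1\le\delta^2$ and $\int u\widehat f_0\ge\omega(\delta^2)/2$. Apply Lemma S3(ii), with $v=1$, independently at every unit. The resulting laws lie in the model and have a common constant CNIE of order $\omega(\delta^2)$. Their mixture is $P$, so $R(\widetilde g)\gtrsim\omega(\delta^2)$ for every estimator.

Next, choose $u$ in the same way for $\omega(1/k)$. Lemma S3(i) realizes every function $\tau\sum_j\sigma_j\psi_j$, $\sigma\in\{\pm1\}^K$, with
$$
\tau=c\min\{(k/n)^{s/p},\ \omega(1/k)\}.
$$
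Neighboring sign vectors give laws with bounded divergence, so Assouad's lemma yields $R(\widetilde g)\gtrsim\tau$. The two entries of the minimum are continuous in $k$ and cross in $[1,n]$, because $\omega(1)=1$. Taking $k$ at the crossing proves (a).

**Step 3: Construction for (b).** Let $K\le\delta^{-2}$. For a small constant $c$, put
$$
\rho=cK\delta^2\le1/2,\qquad t=\rho/(4\sqrt K).
$$
Let $E_+$ and $E_-$ be disjoint sets of $\widehat f_1$-mass $t$ on which $\widehat r$ is largest and smallest, respectively. Put $E=E_+\cup E_-$ and $\chi=\mathbb I_{E_+}-\mathbb I_{E_-}$. Then $\int\chi\widehat f_1=0$, and $d:=\int\chi\widehat f_0\ge\beta(t)-t$.

The function $\beta(t)-t$ is concave and nonnegative on $[0,1]$, and its maximum is at least $c_0/2$. Hence $\beta(t)-t\ge c_0t/2$ for $t\le1/2$, which gives $d\ge c_0\beta(t)/3$.

Set $\tau=c\min\{\beta(t),K^{-s/p}\}$. For $\sigma\in\{-1,0,1\}^K$ and $x_i$ in cube $j$, define
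$$
\mu_i=\frac12-\frac{\tau\sigma_j\psi_j(x_i)}d\,\chi .
$$
For small $c$, these functions take values in $[1/4,3/4]$. We use two families of laws with these regressions and binary outcomes.

- In the first family, $\sigma\in\{\pm1\}^K$, and everything else is as under $P$.
- In the second family, only one coordinate $\sigma_j$ is nonzero. In cube $j$, the treated mediator density is also changed to $(1-\rho)\widehat f_1+\rho\widehat f_1\mathbb I_E/(2t)$.

In the second family, $H_i^2\le\rho$ in cube $j$ and $H_i=0$ elsewhere, so $\sum_iH_i^2\le n\delta^2$ for small $c$. On $E$, the changed density equals $\Lambda\widehat f_1$, where $\Lambda=1-\rho+2\sqrt K$. In both families $\int\chi f_{1i}=0$, so the CNIE is $\tau\sum_j\sigma_j\psi_j$. All these laws belong to the model.

**Step 4: Proof of (b).** As in classical lower bounds for linear estimators (Donoho and Johnstone, 1998), we use the fact that the mean responds linearly to a spatially concentrated perturbation. Let $\widetilde g$ be linear, with $R=R(\widetilde g)<\infty$. Given the treatments, its summands are independent and have an integrable sum, so each is integrable. The treatments have the same distribution under all the laws above.

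Changing $\sigma$ to $-\sigma$ alters only the outcome probabilities of treated units with mediators in $E$. Consequently, there are fixed vectors $F_1,\ldots,F_K\in\mathbb R^n$ such that $\frac12(\mathbb E_\sigma\widetilde g-\mathbb E_{-\sigma}\widetilde g)$ equals $\sum_j\sigma_jF_j$ in the first family and $\sigma_j\Lambda F_j$ in the second.

Every bias has $\|\cdot\|_n$-norm at most $R$. Averaging the squared bound over signs in the first family, and summing it over $j$ in the second, gives
$$
\sum_j\|F_j-\tau\psi_j\|_n^2\le R^2,\qquad\sum_j\|\Lambda F_j-\tau\psi_j\|_n^2\le KR^2 .
$$
By the triangle inequality,
$$
(\Lambda-1)\,\tau\Big(\sum_j\|\psi_j\|_n^2\Big)^{1/2}\le(\Lambda+\sqrt K)R .
$$
Since $\Lambda-1\ge\sqrt K$ and $\Lambda+\sqrt K\le4\sqrt K$, we obtain $R\gtrsim\tau$. With (S9), this proves (b).

**Step 5: Proof of (c).** First compare $P$ with the law from Lemma S3(i) that has a constant CNIE of order $\omega(1/k)$. Within any one cell, their divergence is bounded. The estimate on a cell uses only that cell's data. The Bretagnolle–Huber inequality, applied in each cell, therefore gives $R(\widehat g_k^{\rm TTR})^2\gtrsim\omega(1/k)^2$.

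Next, put $\rho=\min(\delta^2,1/k)$ and $p_k=\int_{\widehat r>2k}\widehat f_1>0$. Modify $P$ by setting, at every unit,
$$
f_1=(1-\rho)\widehat f_1+\rho\widehat f_1\mathbb I(\widehat r>2k)/p_k .
$$
This law has $g=0$ and $H_i^2\le\delta^2$. For a unit $i$ in a cell $B$, consider the event
$$
\Big\{A_i=1,\ \ \widehat r(M_i)>2k,\ \ \sum_{l\in B\setminus\{i\}}A_l\widehat r(M_l)\le2k\Big\}.
$$
These $k$ events are disjoint. With probability at least $(1-\rho)^{k-1}\ge e^{-1}$, no other unit is assigned to the second mixture component. Given this, the displayed sum has mean at most $k/2$, so it is at most $2k$ with probability at least $3/4$. Each event therefore has probability at least a constant times $\rho+p_k$.

On any of these events, the coefficient of $Y_i-1/2$ in $\widehat g_k^{\rm TTR}$ has absolute value at least $1/2-2/k\ge1/4$. Given the treatments and mediators, the variance of the estimate is then at least $1/64$. Hence $R(\widehat g_k^{\rm TTR})^2\gtrsim k\rho+kp_k$, which completes the displayed bound in (c).

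Finally, $\omega(1/k)^2\ge1/k$ and $\min(1,k\delta^2)+1/k\ge\delta$. This gives the last claim. ∎
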